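# SELF-CORRECTING GRID CODES AND THE CAPACITY OF NOISY PATH INTEGRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many unreliable neurons are needed for path integration, and what their tuning must look like. We study sequential group composition in a recurrent network whose activity may be corrupted, at every step, on a constant fraction of its neurons. For a navigation group $G$ with a bounded number of headings, we construct a network that tracks position and heading without error for $T$ steps using $O(\log|G|+\log T\log\log T)$ neurons. The dependence on $|G|$ is optimal. At resolutions of the form $2^L-1$, a network of $O(\log|G|\log\log|G|)$ neurons stays correct forever. The circuit is a grid code whose modules repair one another. It processes one movement per step, has boundedly many recurrent synapses per neuron, and receives no feedback from place cells. We also prove a converse. In every network with this robustness, whatever its width or weights, a constant fraction of neurons have irrep selectivity within an additive constant of the maximum, and the population expresses $\Omega(\log|G|)$ distinct irreps. In this model, codes built from a few spatial waves per neuron are therefore necessary for robust path integration, and they achieve it at exponential capacity.

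## 1 INTRODUCTION

An animal moving in the dark must update its position at every step with neurons that are individually unreliable. Each estimate is the input to the next update, so an error that is not removed stays in the circuit.

Grid cells appear well suited to this problem. They form modules with different spatial periods (Hafting et al., 2005; Stensola et al., 2012), and the number of positions they distinguish is exponential in the number of modules (Fiete et al., 2008). Sreenivasan & Fiete (2011) showed that they form a strong error-correcting code. Their correction circuit, however, uses a readout population that tiles the represented range, so it is exponentially larger than the code it protects. Modules that operate independently avoid this cost, but a module that loses its phase never regains it. This leaves a basic question: can exponential capacity survive when the same noisy neurons must store position, update it, and correct their own errors?

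A recent framework makes the question precise. Anonymous (2026) describe path integration as *sequential group composition* (SGC). They construct an exact recurrent neural network (RNN) of width $O(|G|)$ for a navigation group $G$, organized by irreducible representations (irreps), and propose *irrep selectivity* as a generalization of gridness. Their circuit preserves errors in its decoded state (their Proposition C.5). Their analysis also leaves open whether every path integrator must have irrep-aligned tuning.

We address both issues:

1. We construct a self-correcting path integrator whose width is logarithmic in the size of the space and which tolerates a constant fraction of adversarial faults per step (Section 3).
2. We prove that this dependence on the size of the space is optimal (Section 4).
3. We prove that robustness forces nearly maximal irrep selectivity and many distinct irreps, with no assumption on width, weights, or training (Section 4).

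## 2 Sequential Group Composition with Unreliable Neurons

Let $G$ be a finite group. In SGC, a network receives an initial state $g_0$ and movements $g_1,g_2,\ldots\in G$, and must track $\bar g_t=g_0g_1\cdots g_t$. A *navigation group* is a semidirect product $G=C_n^d\rtimes K$ of translations and headings, with

$$(\tau,\theta)(\tau',\theta')=(\tau+\theta\tau',\ \theta\theta').$$

The planar example is $C_n^2\rtimes C_6$.

**The network.** We use the architecture of Anonymous (2026), with the hidden activity $h^{(t)}$ replaced by a corrupted version $\tilde h^{(t)}$ before anything reads it:

$$\begin{aligned}h^{(1)}&=\sigma\big(\mathbf W_{\rm in}\,x_{\rm allo}(g_0)+\mathbf W_{\rm drive}\,x_{\rm ego}(g_1)\big),\\ h^{(t)}&=\sigma\big(\mathbf W_{\rm mix}\,\tilde h^{(t-1)}+\mathbf W_{\rm drive}\,x_{\rm ego}(g_t)\big),\\ y^{(t)}&=\mathbf W_{\rm out}\,\tilde h^{(t)}\in\mathbb R^{|G|}.\end{aligned}\tag{1}$$

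The width $H$ is the number of recurrent neurons. We assume that the patterns $x_{\rm allo}(g)$ are linearly independent, and likewise the patterns $x_{\rm ego}(g)$. One-hot and generic codes both qualify. The two input terms can then be arbitrary functions $G\to\mathbb R^H$.

Firing rates are measured relative to their maximum. The activation $\sigma:\mathbb R\to[0,1]$ is continuous and nondecreasing, with limits $0$ and $1$. Examples are the logistic function and the squared ReLU with a ceiling, $\min\{1,\max\{0,z\}^2\}$.

**Robustness.** A noisy network cannot reproduce a place-cell pattern exactly. We require its output to peak at exactly the right state.

**Definition 2.1.** *Let $0<\delta\le1$ and $1\le T\le\infty$. The RNN is $(\delta,T)$-robust if, for every input sequence and every choice of $\tilde h^{(t)}\in[0,1]^H$ satisfying*

$$\|\tilde h^{(t)}-h^{(t)}\|_1\le\delta H\quad\text{at every step},\tag{2}$$

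*we have $y^{(t)}[\bar g_t]>y^{(t)}[g]$ for all $t\le T$ and all $g\ne\bar g_t$.*

Condition (2) allows all rates to be perturbed by $\delta$. It also allows any $\delta H$ neurons to be overwritten, with a new set chosen at each step in full knowledge of the circuit. The neurons that perform error correction are subject to the same faults.

## 3 A Self-Correcting Recurrent Network of Logarithmic Width

A grid module with spatial frequency $\mu$ stores the phase $\mu\tau/n$ modulo $1$. A movement adds an increment to each phase separately, so modules need not communicate in order to integrate. The difficulty is to choose frequencies for which a few synapses per neuron can also remove errors. We use three ideas.

**1. Chains of scales remove small errors.** Arrange the frequencies in geometric progressions $\mu,2\mu,4\mu,\ldots$. Comparing a phase with the next finer phase halves its error. After $s$ rounds, small errors have shrunk by $2^{-s}$, while each large error has spread to only $s$ further modules.

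**2. Scale-invariant checks remove large errors.** Impose sparse integer relations between the phases of different chains, organized by an expander graph. We make the graph invariant under the shift that doubles every frequency. A relation then holds at all scales once it holds at one, which leaves exponentially many valid states. Undoing the spread of large errors takes $O(\log s)$ rounds of expander decoding. These rounds amplify small errors only polynomially in $s$, so for a large constant $s$ both kinds of error contract.

**3. Approximate encoding uses the full capacity.** With chains of length $L$, the code has $\Theta(L\log L)$ modules and $2^{\Theta(L\log L)}$ states, but each state has order only $2^{O(L)}$. We show that half of the chains can approximate any prescribed phases to exponential precision. They can therefore represent a much larger cyclic group for an exponentially long time.

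**Theorem 3.1.** *Fix $\sigma$, $d$ and $m$. There are constants $C,\delta>0$ such that the following holds for every $G=C_n^d\rtimes K$ with $n\ge2$ and $|K|\le m$.*

*(a) For every finite $T\ge16$, there is a $(\delta,T)$-robust RNN of width*

$$H\le C\,(\log|G|+\log T\,\log\log T).$$

*(b) If $n$ divides $2^L-1$, there is a $(\delta,\infty)$-robust RNN of width $H\le CL\log L$. For $n=2^L-1$, this is $O(\log|G|\log\log|G|)$.*

*In both cases, each row and column of $\mathbf W_{\rm mix}$ has at most $C$ nonzero entries, each of magnitude at most $C$.*

The proof occupies Sections A–C. Part (a) says that $H$ unreliable neurons can track $e^{\Omega(H)}$ states for $e^{\Omega(H/\log H)}$ steps. This is consistent with the linear width bound of Anonymous (2026), which concerns exact reproduction of the whole output pattern.

**Spiking neurons.** The constant $\delta$ is small, but independent noise need not be.

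**Corollary 3.2.** *Suppose that, given the past, the $\tilde h_i^{(t)}\in[0,1]$ are independent with means $h_i^{(t)}$, as for Bernoulli spikes. For $G$ and $T$ as in Theorem 3.1(a) and $0<\epsilon<1$, there is an RNN of width*

$$O\big(\log|G|+\log T\log\log T+\log(1/\epsilon)\big)$$

*that, on each input sequence, is correct at all $T$ steps with probability at least $1-\epsilon$.*

**Organization of the circuit.** Each module contains a bounded number of phase cells, movement cells, and conjunctive cells. The phase cells tile a torus, and the conjunctive cells combine repair with movement. In case (b), without noise, the phase cells of a module fire near translates of one lattice and lag the animal by one step. For $C_n^2\rtimes C_6$ this lattice is hexagonal. In case (a), a constant fraction of the modules have such tuning and the others hold redundancy. The output population never feeds back into the circuit.

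## 4 Robustness Forces Irrep Selectivity

We now consider an arbitrary robust network on an arbitrary finite group.

**Tuning curves and their spectra.** Draw $g_0,g_1,\ldots$ independently and uniformly from $G$, and run the network without noise. Let $t\le T$ be fixed, or drawn independently of the inputs. The tuning curve of neuron $i$ is

$$r_i(g)=\mathbb E\big[h_i^{(t)}\mid\bar g_t=g\big].$$

This is the *global* tuning curve of Anonymous (2026). The power of a function $r$ at an irrep $\rho$ of dimension $n_\rho$ is

$$P_\rho(r)=\frac{n_\rho}{|G|^2}\,\|\widehat r[\rho]\|_F^2,\qquad \widehat r[\rho]=\sum_g r(g)\rho(g)^\dagger,$$

so that $\sum_\rho P_\rho(r)=\mathbb E_g\,r(g)^2$.

Fix a normal subgroup $G_0\neq\{1\}$, such as the translations of a navigation group. Let $\mathcal I$ be the set of irreps that are nontrivial on $G_0$. Normalizing the powers over $\mathcal I$ gives a distribution $p$, and irrep selectivity is

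$$\mathrm{IS}=\log|\mathcal I|+\sum_{\rho\in\mathcal I}p_\rho\log p_\rho\ \in[0,\log|\mathcal I|].$$

**Theorem 4.1.** *Every $(\delta,T)$-robust RNN, of any width and with any weights, has the following properties.*

*(a) At least $\delta H/8$ neurons have power at least $\delta^3/64$ on $\mathcal I$. Each of them satisfies*

$$\mathrm{IS}\ \ge\ \log|\mathcal I|-6\log(13/\delta),$$

*and has power at most $32/\sqrt k$ outside its $k$ strongest irreps, for every $k\geq1$.*

*(b) For some $\eta>0$ depending only on $\delta$, at least $\eta\log(|G|/2)$ distinct irreps each carry power at least $\eta$ in some neuron.*

*(c) The width satisfies $H\ge\log|G|/\log(1+2/\delta)$.*

The proof is in Section D. Part (c) shows that Theorem 3.1(a) is optimal up to a constant factor whenever $\log T\log\log T\le\log|G|$.

**Why periodic tuning?** A neuron adds a state input to a movement input and applies a monotone function. Such a response cannot correlate appreciably with more than a few irreps of the resulting state. Robustness, in turn, requires many neurons to be strongly tuned. In a navigation group each irrep contains at most $|K|$ wavevectors, so these neurons are well approximated by boundedly many plane waves, however large the arena. A population of narrow place fields has too little power per neuron. A population of random multifield cells spreads its power over too many irreps.

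**Why related frequencies?** Our construction uses integer relations between modules. Any local repair of a phase requires such a relation.

**Proposition 4.2.** *Let $\mu_0,\ldots,\mu_R$ be integers. Suppose some rule returns $\mu_0a/n$ to within $1/10$ whenever it is given $\mu_1a/n,\ldots,\mu_Ra/n$ to within $1/10$, for every $a\in C_n$, with all phases taken modulo $1$. Then $\mu_0\equiv\sum_{i=1}^R k_i\mu_i\pmod n$ for integers $k_i$ bounded in terms of $R$ alone.*

## 5 DISCUSSION

We constructed a path integrator that corrects its own errors at exponential capacity (Section 3), and showed that its spectral organization is shared by every robust solution (Section 4).

**Relationship to existing models.** *Grid-code models.* The decoders of Sreenivasan & Fiete (2011) and Zlokapa et al. (2022) devote units to the candidate values. Fiete et al. (2014) give a much smaller decoder, with information rate $1/\log H$, which decodes a given word through sequential computation. Mosheiff & Burak (2019) couple modules to suppress relative drift. Kymn et al. (2024), Chandra et al. (2025) and Cotteret et al. (2025) develop other attractor mechanisms for modular codes. Chaudhuri & Fiete (2017) use expanders to obtain exponentially many robust memory states, without path integration. To our knowledge, no earlier circuit of polylogarithmic width integrates a movement at every step under a constant fraction of adversarial faults.

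*Coding theory.* Geometric chains appear in nested grid codes (Mathis et al., 2012) and shift-map codes (Chen & Wornell, 1998; Vaishampayan & Costa, 2003). Our checks and their decoding adapt Tanner (1981), Sipser & Spielman (1996) and Zémor (2001) to circle-valued symbols. Good binary expander codes with a comparable cyclic symmetry are due to Panteleev & Kalachev (2022). Sparse codes are known to protect memories (Taylor, 1968; Chilappagari & Vasić, 2007) and parallel copies of linear systems over finite fields (Hadjicostis & Verghese, 2005). General fault-tolerant compilers (Spielman, 1996; Anshu et al., 2026) allow a slowdown, whereas a path integrator must keep pace with its input. Our contribution is to combine chains and checks so that one exponentially large cyclic variable is updated and repaired in a single step.

*Explanations of Fourier structure.* Earlier derivations assume that movements act on the code by matrices (Gao et al., 2021; Dorrell et al., 2023), or analyze a training procedure (Marchetti et al., 2026; He et al., 2026). Theorem 4.1 needs neither assumption. It gives a rigorous form to the argument, reviewed by Dorrell & Whittington (2026), that irregular multifield codes are hard to path integrate.

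**Limitations and extensions.** *Constants.* Theorem 3.1 is asymptotic. Our $C$ is enormous and our $\delta$ is tiny, so the construction is not a quantitative model of entorhinal cortex. *Lifetime.* We do not know whether the $\log\log$ factors can be removed, or whether polylogarithmic width gives infinite lifetime for every $n$. *Inputs and outputs.* As in the original framework, width excludes the input and output populations, and the number of headings is fixed. *Scope of the converse.* Theorem 4.1 uses a linear readout and allows every group element as a movement. Our construction also handles local movements, but the converse does not cover networks that handle only those. Finally, hexagonal symmetry is inherited from the choice of $K$. We do not show that robustness selects it.

**Conclusion.** Error correction need not consume the exponential capacity of the grid code. Modules with suitably related scales can protect one another while they integrate, and in this model robustness alone is enough to force concentrated spatial spectra.

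## A A Locally Repairable Code on the Torus

Write $\mathbb T=\mathbb R/\mathbb Z$. For $x\in\mathbb T$, let $\langle x\rangle$ be its representative in $[-\frac12,\frac12)$ and put $\|x\|=|\langle x\rangle|$. On $\mathbb T^k$ we use the maximum over coordinates. All constants in this section are absolute.

### A.1 An expander with a cyclic symmetry

We use the Gabber–Galil theorem (Hoory et al., 2006, Theorem 8.2): for every perfect square $D$, there is an $8$-regular multigraph on $D$ vertices whose nontrivial eigenvalues have magnitude at most $5\sqrt2$. The graph below is a zig-zag product (Reingold et al., 2002) built on a random circulant graph (Alon & Roichman, 1994).

**Lemma A.1.** *There is a constant $\Delta$, divisible by $256$, with the following property. For every $L\ge2$, there is a $\Delta$-regular bipartite multigraph with $LD$ vertices per side, where $\log_2L\le D=O(\log L)$. The group $C_L$ acts on it by automorphisms, freely on each side. For vertex sets $U,U'$ on opposite sides, the number of edges between them satisfies*

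$$e(U,U')\le\Delta\left(\frac{|U||U'|}{LD}+2^{-10}\sqrt{|U||U'|}\right).\tag{3}$$

*Proof.* Let $\epsilon=2^{-12}$, and let $D$ be the least perfect square with $4Le^{-\epsilon^2D/4}<1$. Choose $s_1,\ldots,s_D\in C_L$ uniformly at random. Hoeffding's inequality for real and imaginary parts, with a union bound, gives a choice for which

$$\Big|\frac1D\sum_{a=1}^De^{2\pi\mathrm i\,ks_a/L}\Big|\le\epsilon\qquad(0<k<L).\tag{4}$$

Let $Y$ be the normalized adjacency matrix of the $u$-th power of the Gabber–Galil graph. Take the constant $u\ge2$ large enough that $\|Y-P\|_{\rm op}\le\epsilon$, where $P$ is the projection onto constants.

Each side of our graph is $C_L\times[D]$. An edge starts at a left vertex $(i,a)$, takes a $Y$-step from $a$ to $a'$ and another from $a'$ to $a''$, and ends at the right vertex $(i+s_{a'},a'')$. Thus $\Delta=8^{2u}$, and translating $i$ is an automorphism.

The normalized biadjacency matrix is $(I\otimes Y)\Pi(I\otimes Y)$, where $\Pi$ is the permutation $(i,a)\mapsto(i+s_a,a)$. It is doubly stochastic and within $2\epsilon$ of $(I\otimes P)\Pi(I\otimes P)$. By (4), the latter has norm at most $\epsilon$ on vectors of mean zero. Since $3\epsilon\le2^{-10}$, splitting the indicators of $U$ and $U'$ into constant and mean-zero parts gives (3). □

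The edges of this graph will be the modules. Let $J$ be the edge set, $N=|J|=\Delta DL$, and $S$ the generator of $C_L$. Choose a set $J_0$ of $\Delta D$ orbit representatives, so that every edge is uniquely $S^ie$ with $e\in J_0$ and $0\le i<L$. Order the edges at each vertex in a way preserved by $S$.

### A.2 The code

Put $\nu=\Delta/256$.

**Lemma A.2.** *There are a constant $w\ge1$ and an integer matrix $\mathbf A$, with $\Delta$ columns and at most $\Delta/8$ rows, such that the following holds for every $\epsilon\ge0$. If $z\in\mathbb T^\Delta$ satisfies $\mathbf Az=0$, and at most $2\nu$ of its coordinates have norm above $\epsilon$, then $\|z\|\le w\epsilon$.*

*Proof.* We arrange that every $2\nu$ columns are linearly independent modulo every prime $p$. For $p>\Delta$, the Vandermonde rows $(1^k,\ldots,\Delta^k)$ with $0\le k<2\nu$ suffice.

For $p\le\Delta$, the number of vectors in $\mathbb F_p^\Delta$ with at most $2\nu$ nonzero entries is at most

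$$\binom{\Delta}{2\nu}p^{2\nu}\le(128e)^{2\nu}p^{2\nu}\le p^{19\nu}.$$

A random matrix with $20\nu$ rows annihilates a given nonzero vector with probability $p^{-20\nu}$. Hence some such matrix annihilates none of the nonzero sparse vectors. Combine these finitely many matrices by the Chinese remainder theorem and append the Vandermonde rows. This gives $22\nu\le\Delta/8$ rows.

By the Smith normal form, the submatrix on any $2\nu$ columns has an integer left inverse. So $\mathbf Az=0$ expresses any $2\nu$ coordinates as integer combinations of the others. Take $w$ to be the largest sum of absolute coefficients in these finitely many combinations, or $1$ if that is larger. □

For a scale ratio $B\in\{2,3\}$, define the group

$$\mathcal C_B=\big\{z\in\mathbb T^J:\ z_{Sj}=Bz_j\text{ for every edge }j,\ \ \mathbf Az|_v=0\text{ for every vertex }v\big\},$$

where $z|_v$ lists the coordinates at $v$.

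**Lemma A.3.** *Let $q=B^L-1$. Every $z\in\mathcal C_B$ is determined by its coordinates in $J_0$ and satisfies $qz=0$. Moreover, $\mathcal C_B$ contains a copy of $C_q^k$ with $k\ge\frac34|J_0|$.*

*Proof.* The relations $z_{Sj}=Bz_j$ say exactly that $z_{S^ie}=B^iz_e$ and $qz_e=0$. Given these, the check at $S^iv$ is $B^i$ times the check at $v$. It therefore suffices to impose the checks at $2D$ vertices. These are at most $|J_0|/4$ integer linear equations in $(z_e)_{e\in J_0}$. Their integer solutions form a direct summand of $\mathbb Z^{J_0}$ of rank $k\ge\frac34|J_0|$. Dividing these solutions by $q$ and reducing modulo $1$ gives the subgroup. □

### A.3 Local repair

**Proposition A.4.** *There are constants $R$ and $0<\gamma\le1/512$, and sets $\mathcal N(j)\subseteq J$ of size at most $R$, with each edge in at most $R$ of them. There is also a map $E\mapsto E^*$ on subsets of $J$ such that $|E^*|\le|E|/2$ whenever $|E|\le\gamma N$. These have the following properties.*

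*(i) There is a map $\Phi_B:\mathbb T^J\to\mathbb T^J$ whose $j$-th coordinate reads only $\mathcal N(j)$. If $z\in\mathcal C_B$ and $\|x_j-z_j\|\le1/10$ for all $j\notin E$, then $\|\Phi_B(x)_j-z_j\|\le1/100$ for all $j\notin E^*$.*

*(ii) There is a map $\Psi:K^J\to K^J$ with the same locality. If its input equals a constant $\theta$ outside $E$, its output equals $\theta$ outside $E^*$.*

*(iii) Every nonzero $z\in\mathcal C_B$ has more than $\gamma N$ coordinates of norm above $1/10$.*

*Proof.* The map $\Phi_B$ has two stages.

*Stage 1.* Perform $s$ simultaneous rounds of

$$x_j\leftarrow x_j-\langle Bx_j-x_{Sj}\rangle/B.$$

Put $\xi_j=\langle x_j-z_j\rangle$. If $|\xi_j|,|\xi_{Sj}|\le1/10$, then $|B\xi_j-\xi_{Sj}|<1/2$. Thus $\langle Bx_j-x_{Sj}\rangle=B\xi_j-\xi_{Sj}$, and the new error at $j$ is $\xi_{Sj}/B$. By induction, after $s$ rounds the error is at most $2^{-s}/10$ outside

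$$E_0=E\cup S^{-1}E\cup\cdots\cup S^{-s}E.$$

*Stage 2.* Perform $s'+1$ rounds, alternating between the two sides of the graph. In each round, every vertex $v$ on the active side replaces $x|_v$ by a point $\zeta\in\mathbb T^\Delta$ with $\mathbf A\zeta=0$ that minimizes the $(\nu+1)$-th largest of the distances $\|x_j-\zeta_j\|$. A minimizer exists by compactness, and we fix a rule for choosing one.

Suppose at most $\nu$ edges at $v$ have error above $\epsilon$. Then $z|_v$ is a candidate of value at most $\epsilon$. Hence $\zeta-z|_v$ has at most $2\nu$ coordinates above $2\epsilon$. By Lemma A.2, every edge at $v$ now has error at most $2w\epsilon$.

Accordingly, let $U_k$ be the set of vertices active in round $k$ that meet more than $\nu$ edges of $E_{k-1}$. Let $E_k$ be the set of edges meeting $U_k$, and put $E^*=E_{s'+1}$. These sets depend only on $E$. Outside $E^*$, the final error is at most $(2w)^{s'+1}2^{-s}/10$.

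*The size of $E^*$.* Put $\gamma=2^{-17}/(s+1)$. If $|E|\le\gamma N$, then $|U_1|\le(s+1)|E|/\nu\le2^{-9}LD$. Whenever $|U_k|\le2^{-9}LD$, inequality (3) gives

$$2^{-8}|U_{k+1}|\le2^{-9}|U_{k+1}|+2^{-10}\sqrt{|U_k||U_{k+1}|},$$

so $|U_{k+1}|\le|U_k|/4$. Consequently $|E^*|\le256(s+1)4^{-s'}|E|$.

Choose $s'=\lceil\log_4(512(s+1))\rceil$, so that $|E^*|\le|E|/2$. Then $(2w)^{s'+1}$ grows only polynomially in $s$, and a sufficiently large constant $s$ makes the final error at most $1/100$. The number of rounds and the degree are constants, which gives the bounds on $\mathcal N(j)$. This proves (i).

For (ii), run Stage 2 with each vertex writing the most frequent heading on its edges. The same sets $E_k$ contain all errors, because $\nu<\Delta/2$.

For (iii), both stages fix every codeword; for Stage 2, take $\epsilon=0$ above. Given $z\in\mathcal C_B$, let $E=\{j:\|z_j\|>1/10\}$. Applying (i) to the input $z$ and the codeword $0$ gives $E\subseteq E^*$. If $|E|\le\gamma N$, this forces $E=\emptyset$. Then $\|z_{Sj}\|=B\|z_j\|$ for every $j$, so $z=0$. □

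## B Encoding a Cyclic Group

The following two lemmas are needed only for Theorem 3.1(a).

**Lemma B.1.** *There is a set $I\subseteq J_0$ with $|I|\ge|J_0|/2$ such that, for every $x\in\mathbb T^I$, some $z\in\mathcal C_B$ satisfies $\|z_e-x_e\|\le B^{-L/2}$ for all $e\in I$.*

*Proof.* Order $J_0$. Let $o_e$ be the order of the subgroup of $\mathbb T$ consisting of the values $z_e$ of codewords that vanish at all earlier coordinates. By Lemma A.3, $o_e\le q$ and

$$\prod_eo_e=|\mathcal C_B|\ge q^{3|J_0|/4}.$$

Hence $I=\{e:o_e\ge\sqrt q\}$ contains at least half of $J_0$.

Start from $z=0$ and visit $I$ in order. At $e$, add a codeword that vanishes at all earlier coordinates and brings $z_e$ within $1/(2o_e)\le B^{-L/2}$ of $x_e$. Later steps do not change $z_e$. □

**Lemma B.2.** *Suppose $\gcd(n,B)=1$, $\ell\ge2$, and $k\ge40+8(1+\log_2n)/\ell$. There are integers $\mu_1,\ldots,\mu_k$ such that, for every nonzero $a\in C_n$, at least $k\ell/64$ of the phases*

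$$B^i\mu_ea/n\qquad(1\le e\le k,\ 0\le i<\ell)$$

*have norm above $1/10$.*

*Proof.* Choose the $\mu_e$ independently and uniformly modulo $n$. Fix $a$ of order $o\ge2$, and put $b=\min\{\ell,\lceil\log_Bo\rceil\}$. The phase $x=\mu_ea/n$ is uniform on the subgroup of $\mathbb T$ of order $o$.

Consider the digits $B\langle B^ix\rangle-\langle B^{i+1}x\rangle\in\{-1,0,1\}$ for $0\le i<b$. A digit vanishes whenever $\|B^ix\|\le1/10$. The digit string confines $\langle x\rangle$ to a half-open interval of length $B^{-b}$, so each string has probability at most

$$\lceil oB^{-b}\rceil/o\le2^{-b/2}.$$

Indeed, if $b=\lceil\log_Bo\rceil$, the left side is $1/o\le2^{-\max\{1,b-1\}}$. Otherwise $b=\ell\ge2$, and it is at most $2B^{-b}$.

Let $W$ count the indices $i<b$ with $\|B^ix\|>1/10$. Summing over digit strings gives

$$\mathbb E\,16^{-W}\le2^{-b/2}(1+2/16)^b\le2^{-b/4}.$$

Let $\overline W_e$ be the average of the corresponding counts over the first $\lfloor\ell/b\rfloor$ blocks of $b$ consecutive indices. Multiplication by $B$ preserves the law of $x$, so each count has the law of $W$. By convexity, $\mathbb E\,16^{-\overline W_e}\le2^{-b/4}$. Independence and Markov's inequality give

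$$\Pr\Big[\sum_e\overline W_e\le kb/32\Big]\le2^{-kb/8}.$$

Outside this event, at least $\lfloor\ell/b\rfloor\,kb/32\ge k\ell/64$ phases have norm above $1/10$.

Finally take a union bound over $a$. For each $b<\ell$, the relevant elements have order at most $3^b$, so there are at most $9^b$ of them. They contribute at most $\sum_{b\ge1}(9/32)^b<1/2$. The elements with $b=\ell$ contribute at most $n2^{-k\ell/8}\le1/2$. □

Write $n=n_2n_3$, where $n_2$ is odd and $n_3$ is a power of two. Thus $n_B$ is coprime to $B$, and $C_n\cong C_{n_2}\times C_{n_3}$.

**Proposition B.3.** *In case (a) of Theorem 3.1, we can choose $L$ with $N=O(\log n+\log T\log\log T)$. In case (b), keep the given $L$ and put $T=\infty$. In either case, for each $B\in\{2,3\}$ there are a set $J_B\subseteq J$, integers $(\mu_{B,j})_{j\in J_B}$, and a map $u_B:C_{n_B}\to\mathcal C_B$ with $u_B(0)=0$, such that:*

*(i) For all $t\le T$, all $a_0,\ldots,a_t\in C_{n_B}$ and all $j\in J_B$,*

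$$\Big\|\sum_{i=0}^tu_B(a_i)_j-\frac{\mu_{B,j}}{n_B}\sum_{i=0}^ta_i\Big\|\le\frac1{100}.$$

*(ii) For each nonzero $a\in C_{n_B}$, at least $\gamma N$ edges $j\in J_B$ satisfy $\|\mu_{B,j}a/n_B\|>1/10$.*

*Proof.* If $n_B=1$, take $u_B=0$ and $J_B=\emptyset$.

In case (b), $n_2=n$, and Lemma A.3 gives $z\in\mathcal C_2$ of order $n$. Put $u_2(a)=az$ and $J_2=J$, and write $z_j=\mu_{2,j}/n$. Then (i) holds with zero error, and (ii) follows from Proposition A.4(iii).

In case (a), let $L$ be the least multiple of $4$ satisfying

$$L\log_2L\ge\log_2n,\qquad L\ge4\log_2(100(T+1)).$$

Then $N=O(L\log L)$ has the stated size. Take $I$ from Lemma B.1, and put $k=|I|$ and $\ell=L/4$. Since

$$k\ge128\log_2L\ge44+32\log_2L\ge40+8(1+\log_2n)/\ell,$$

Lemma B.2 applies to $n_B$ and supplies $(\mu_e)_{e\in I}$. Set

$$J_B=\{S^ie:e\in I,\ 0\le i<\ell\},\qquad\mu_{B,S^ie}=B^i\mu_e.$$

Property (ii) holds because $k\ell/64\ge N/512$.

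By Lemma B.1, choose $u_B(a)$ with $\|u_B(a)_e-\mu_ea/n_B\|\le B^{-L/2}$ for $e\in I$, taking $u_B(0)=0$. At an edge of $J_B$, the error per summand is at most $B^{\ell-L/2}\le2^{-L/4}$. Summing at most $T+1$ errors proves (i). □

## C The Recurrent Circuit

We now prove Theorem 3.1. Constants in this section may depend on $\sigma$, $d$ and $m$.

### C.1 A local update rule

Each module $j$ holds a heading and a phase in $\mathbb T^{2d}$, with coordinates indexed by $(B,l)\in\{2,3\}\times[d]$. For $\tau\in C_n^d$, define

$$u(\tau)=\big(u_B(\tau[l]\bmod n_B)\big)_{B,l}\in\mathcal C_2^d\times\mathcal C_3^d.$$

Let $\Phi$ apply the appropriate $\Phi_B$ in each coordinate. For inputs $g_i=(\tau_i,\theta_i)$, put

$$\bar\theta_t=\theta_0\cdots\theta_t,\qquad z^{(t)}=u(\tau_0)+\sum_{i=1}^tu(\bar\theta_{i-1}\tau_i).$$

The circuit will track the codeword $z^{(t)}$ and the heading $\bar\theta_t$.

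Let $Q=(\frac1{50}\mathbb Z/\mathbb Z)^{2d}$, and let $\operatorname{rd}$ round to a nearest point of $Q$, with error at most $1/100$. A *state label* is an element of $\Sigma=Q\times K$. Call $(\phi,\theta)\in\Sigma$ *correct* at module $j$ and time $t$ if

$$\theta=\bar\theta_t\quad\text{and}\quad\|\phi-z_j^{(t)}\|\le4/100.$$

A *movement label* is an element of $\Sigma'=Q^K\times K$. It lists a phase increment for each possible heading, together with a turn. The label of a movement at module $j$ is

$$\iota_j(\tau,\theta)=\big((\operatorname{rd}u(\vartheta\tau)_j)_{\vartheta\in K},\ \theta\big).$$

Movement labels act on state labels by $(\phi,\vartheta)*(\alpha,\theta)=(\phi+\alpha_\vartheta,\vartheta\theta)$.

For state labels $\lambda=(\phi_{j'},\vartheta_{j'})_{j'\in\mathcal N(j)}$, define

$$F_j(\lambda,\iota,\iota')=\big((\operatorname{rd}\Phi(\phi)_j,\Psi(\vartheta)_j)*\iota\big)*\iota'.$$

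This rule repairs the state and then applies two movements. Repair leaves an error of at most $1/100$, and three roundings add at most $3/100$. Proposition A.4 therefore gives:

$(\star)$ *If the labels at $\mathcal N(j)\setminus E$ are correct at time $t-2$, and $j\notin E^*$, then $F_j(\lambda,\iota_j(g_{t-1}),\iota_j(g_t))$ is correct at time $t$.*

### C.2 Neurons

Corrupted rates need not encode any label, so we extend $F_j$ to arbitrary rates. For a vector $a$ with entries in $[0,1]$, define a probability vector, continuous in $a$, by

$$\pi(a)[\lambda]\ \propto\ \max\{0,\ a[\lambda]-\max a+\tfrac14\}.$$

If $\max a\ge3/4$, then $\pi(a)$ gives no mass to entries of size at most $1/4$.

Let $f_j(a_{\mathcal N(j)},b,b')\in\mathbb R^\Sigma$ be the law of $F_j(\lambda,\iota,\iota')$ when $\lambda_{j'}\sim\pi(a_{j'})$, $\iota\sim\pi(b)$ and $\iota'\sim\pi(b')$ are independent. This is a deterministic continuous function on a cube of bounded dimension.

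Cybenko's theorem (1989) states that, for continuous $\sigma$ with limits $0$ and $1$, finite sums $\sum_i\alpha_i\sigma(w_i^\top x+\beta_i)$ are uniformly dense in the continuous functions on a cube. Put $\epsilon=\gamma/(8|\Sigma|)$. We obtain an affine map $\mathcal A_j$ into $\mathbb R^M$ and a matrix $V_j$ such that

$$\|V_j\,\sigma(\mathcal A_j(\cdot))-f_j(\cdot)\|_1\le\epsilon\tag{5}$$

on the whole cube. The tables $F_j$ have bounded domain and range, so only finitely many occur over all $j$, $n$ and $L$. We may therefore use a common constant $M$, uniformly bounded weights, and a common bound $\Lambda\ge1$ on the $\ell^1$ operator norms of the $V_j$.

Choose $\kappa>0$ with $\sigma(\kappa/(4|\Sigma|))\ge7/8$ and $\sigma(-\kappa/(4|\Sigma|))\le1/8$. Module $j$ has phase cells $a_j\in[0,1]^\Sigma$, movement cells $b_j\in[0,1]^{\Sigma'}$, and conjunctive cells $c_j\in[0,1]^M$. Write $p_j^{(t)}=V_j\tilde c_j^{(t)}$, and let $\mathbf e$ denote a one-hot vector. The updates are

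$$\begin{aligned}a_j^{(t)}&=\sigma\Big(\kappa\big(p_j^{(t-1)}-\tfrac1{2|\Sigma|}\big)\Big),\\ b_j^{(t)}&=\sigma\Big(\kappa\big(\mathbf e_{\iota_j(g_t)}-\tfrac12\big)\Big),\\ c_j^{(t)}&=\sigma\Big(\mathcal A_j\big(\tilde a^{(t-1)}_{\mathcal N(j)},\ \tilde b_j^{(t-1)},\ \mathbf e_{\iota_j(g_t)}\big)\Big).\end{aligned}\tag{6}$$

These have the form (1), with biases absorbed into the drive. The width is $H=H_0N$, where $H_0=|\Sigma|+|\Sigma'|+M$ is bounded. The recurrent weights and the numbers of synapses satisfy the bounds in Theorem 3.1.

Choose $\mathbf W_{\rm in}$ so that (6) holds at $t=1$ with

$$p_j^{(0)}=\tilde a_j^{(0)}=\mathbf e_{(\operatorname{rd}z_j^{(0)},\,\theta_0)},\qquad\tilde b_j^{(0)}=\mathbf e_{\iota_j(1)}.$$

### C.3 Errors do not accumulate

Set $\delta=\epsilon\gamma/(32H_0\Lambda)$. This is bounded below in terms of $\sigma$, $d$ and $m$. Let $\mathcal F_t$ be the set of modules whose neurons receive total perturbation above $\epsilon/\Lambda$ at time $t$. By (2),

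$$|\mathcal F_t|\le\gamma N/32.$$

Let $f_j^{(t)}$ be $f_j$ evaluated at the arguments in the last line of (6). Let $\mathcal E_t$ be the set of modules where $f_j^{(t)}$ gives positive mass to a label that is incorrect at time $t$. Put $f_j^{(0)}=p_j^{(0)}$ and $\mathcal F_0=\emptyset$.

**Lemma C.1.** *For all $t$, $|\mathcal E_t|\le\gamma N/8$.*

*Proof.* The initialization gives $\mathcal E_0=\emptyset$. It also gives $\mathcal E_1=\emptyset$, because $\emptyset^*=\emptyset$ and $\iota_j(1)$ acts trivially.

For $t\ge2$, put $E=\mathcal E_{t-2}\cup\mathcal F_{t-2}\cup\mathcal F_{t-1}$, and consider $j\notin E$. By (5),

$$\|p_j^{(t-2)}-f_j^{(t-2)}\|_1\le2\epsilon\le\frac1{4|\Sigma|}.$$

The probability vector $f_j^{(t-2)}$ is supported on labels that are correct at time $t-2$. So some entry of $p_j^{(t-2)}$ is at least $3/(4|\Sigma|)$, and every incorrect entry is at most $1/(4|\Sigma|)$.

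By the choice of $\kappa$, some entry of $a_j^{(t-1)}$ is at least $7/8$, and every incorrect entry is at most $1/8$. The perturbation at time $t-1$ changes each entry by at most $1/8$. Hence $\pi(\tilde a_j^{(t-1)})$ is supported on labels that are correct at time $t-2$. In the same way, for $j\notin\mathcal F_{t-1}$, the law $\pi(\tilde b_j^{(t-1)})$ is the point mass at $\iota_j(g_{t-1})$.

Applying $(\star)$ to every possible draw gives $\mathcal E_t\subseteq E^*\cup\mathcal F_{t-1}$. By induction, $|E|\le6\gamma N/32$. Therefore

$$|\mathcal E_t|\le\frac{3\gamma N}{32}+\frac{\gamma N}{32}=\frac{\gamma N}8.\qquad\square$$

### C.4 Readout

Say that a label $(\phi,\vartheta)$ *matches* $g=(\tau,\theta)$ at module $j$ if $\vartheta=\theta$ and

$$\|\phi_{B,l}-\mu_{B,j}\tau[l]/n_B\|\le1/20\quad\text{for every }l\text{ and every }B\text{ with }j\in J_B.$$

Define

$$y^{(t)}[g]=\sum_j\ \sum_{\lambda\text{ matches }g\text{ at }j}p_j^{(t)}[\lambda],$$

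which is linear in $\tilde h^{(t)}$.

Fix $t\le T$ and $g\ne\bar g_t$. By Proposition B.3(i), every correct label matches $\bar g_t$. There are at least $\gamma N$ modules at which no label matches both $g$ and $\bar g_t$. If their headings differ, this holds at every module. Otherwise some translation coordinate differs modulo $n_2$ or $n_3$, and Proposition B.3(ii) applies.

First replace each $p_j^{(t)}$ by $f_j^{(t)}$ in $y^{(t)}[\bar g_t]-y^{(t)}[g]$. A module outside $\mathcal E_t$ then contributes at least $0$, and it contributes $1$ if it separates the two states. A module in $\mathcal E_t$ contributes at least $-1$. The total is at least $\gamma N-2|\mathcal E_t|\ge3\gamma N/4$.

Undoing the replacement changes the total by at most

$$\sum_j\|p_j^{(t)}-f_j^{(t)}\|_1\le\epsilon N+\Lambda\delta H\le\gamma N/4.$$

Thus $y^{(t)}[\bar g_t]-y^{(t)}[g]\ge\gamma N/2>0$. Together with Proposition B.3 and $H=H_0N$, this proves Theorem 3.1. □

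*Proof of Corollary 3.2.* Replace each neuron by $k\ge\delta^{-2}$ copies, and let its targets read their average. The expected $\ell^1$ error of the averages is at most $H/(2\sqrt k)\le\delta H/2$. Changing one of the $kH$ copies changes this error by at most $1/k$. By the bounded differences inequality, (2) fails at a given step with conditional probability at most $\exp(-\delta^2kH/2)$. Take the least admissible $k$ with $kH\ge2\delta^{-2}\ln(T/\epsilon)$, where $\epsilon$ is the failure probability in the corollary, and sum over the $T$ steps. □

## D Tuning Curves of Robust Networks

### D.1 A spectral bound for a single neuron

The next lemma does not use robustness. Its proof combines the classical dyadic decomposition of triangular matrices (cf. Kwapień & Pełczyński, 1970) with the multiplicity of singular values of group convolutions, as used by Gowers (2008).

**Lemma D.1.** *Every neuron of every RNN of the form (1) satisfies*

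$$\sum_\rho n_\rho^{1/3}P_\rho(r_i)^{2/3}\le10.$$

*Proof.* View a kernel on $G\times G$ as an integral operator on $L^2(G)$ with the uniform probability measure. Write $\|\cdot\|_p$ for the Schatten norm, which is the $\ell^p$ norm of the singular values.

Condition on $t$ and on $g_1,\ldots,g_{t-1}$. Then $a=\bar g_{t-1}$ and $b=g_t$ are independent and uniform, and $a$ determines $g_0$. The activity therefore has the form $\sigma(U(a)+V(b))$. Also,

$$\sigma(x)=\int_0^1\mathbf 1\{\sigma(x)>s\}\,ds.$$

Hence $r_i$ is an average of functions $r(g)=\mathbb E_a\,X(a,a^{-1}g)$, where $X(a,b)=\mathbf 1\{\sigma(U(a)+V(b))>s\}$. For each such function,

$$r(ab)=\mathbb E_{k\in G}\,X(ak,k^{-1}b).$$

Permuting rows and columns preserves singular values. By convexity, a uniform bound on $\|X\|_{4/3}$ therefore also bounds the norm of the kernel $r_i(ab)$.

Sort the columns by decreasing $V(b)$ and identify them with consecutive equal subintervals of $[0,1)$. This preserves the nonzero singular values. By monotonicity of $\sigma$, the kernel becomes $\mathbf 1\{x<\psi(a)\}$ for some $\psi:G\to[0,1]$.

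Let $X_l$ be the kernel obtained by rounding $\psi$ down to a multiple of $2^{-l}$. Then $X_0$ has rank at most one and $\|X_0\|_{4/3}\le1$. Each nonzero row of $X_l-X_{l-1}$ is the indicator of one of $2^{l-1}$ intervals of length $2^{-l}$. This difference has rank at most $2^{l-1}$ and Hilbert–Schmidt norm at most $2^{-l/2}$. Using $\|Z\|_{4/3}\le(\operatorname{rank}Z)^{1/4}\|Z\|_2$, we obtain

$$\|X\|_{4/3}\le1+\sum_{l\ge1}2^{(l-1)/4}2^{-l/2}<5.45.$$

Finally, after inverting $b$, the kernel $r_i(ab)$ is convolution by $r_i$. Its singular values are those of $\widehat r_i[\rho]/|G|$, each repeated $n_\rho$ times. Since $\|\cdot\|_{4/3}\ge\|\cdot\|_F$,

$$\sum_\rho n_\rho\big(P_\rho(r_i)/n_\rho\big)^{2/3}\le5.45^{4/3}<10.\qquad\square$$

### D.2 Robustness separates tuning curves

**Lemma D.2.** *In a $(\delta,T)$-robust RNN, for any $g\ne g'$, more than $\delta H/2$ neurons satisfy $|r_i(g)-r_i(g')|>\delta/2$.*

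*Proof.* Suppose that the set $I$ of such neurons has size at most $\delta H/2$. On each noiseless run ending at $g$, perturb only the final activity. Set $\tilde h_i=0$ for $i\in I$, and

$$\tilde h_i=(1-\delta/2)\big(h_i+\max\{0,\ r_i(g')-r_i(g)\}\big)\qquad(i\notin I).$$

For $i\notin I$, this lies in $[0,1]$ and differs from $h_i$ by at most $\delta/2$. So (2) holds. Perturb the runs ending at $g'$ in the same way, with $g$ and $g'$ exchanged.

The two ensembles now have the same mean: $0$ on $I$, and $(1-\delta/2)\max\{r_i(g),r_i(g')\}$ elsewhere. By robustness, the linear function $y[g]-y[g']$ is positive throughout the first ensemble and negative throughout the second. This is a contradiction. □

### D.3 Proof of Theorem 4.1

*(a)* Draw $g\in G$ and $a\in G_0$ independently and uniformly, and put

$$\beta_i=\Pr\big[\,|r_i(ga)-r_i(g)|>\delta/2\,\big].$$

Since $\Pr[a\ne1]\ge1/2$, Lemma D.2 gives $\sum_i\beta_i\ge\delta H/4$. Hence at least $\delta H/8$ neurons have $\beta_i\ge\delta/8$.

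Averaging over the normal subgroup $G_0$ is the orthogonal projection onto the irreps outside $\mathcal I$. For each of these neurons, therefore,

$$P:=\sum_{\rho\in\mathcal I}P_\rho(r_i)=\tfrac12\,\mathbb E\,|r_i(ga)-r_i(g)|^2\ge\delta^3/64.$$

By Jensen's inequality and Lemma D.1,

$$-\sum_{\rho\in\mathcal I}p_\rho\log p_\rho\le3\log\sum_{\rho\in\mathcal I}p_\rho^{2/3}\le\log\frac{1000}{P^2}\le6\log\frac{13}\delta.$$

List the powers as $P_1\ge P_2\ge\cdots$. Lemma D.1 gives $kP_{k+1}^{2/3}\le10$, and so

$$\sum_{l>k}P_l\le10P_{k+1}^{1/3}\le32/\sqrt k.$$

*(b)* Put $\epsilon=(\delta^3/2560)^3$. Let $\mathcal S$ be the set of irreps carrying power at least $\epsilon$ in some neuron. It is closed under complex conjugation, and Lemma D.1 gives $n_\rho\le1000/\epsilon^2$ for $\rho\in\mathcal S$.

Write $r(g)\in[0,1]^H$ for the population vector, and $r'$ for its Fourier projection onto $\mathcal S$. By Lemma D.1,

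$$\mathbb E_g\|r(g)-r'(g)\|_2^2\le10\epsilon^{1/3}H=\delta^3H/256.$$

Put $\omega=\sqrt{\delta^3H/8}$. By Markov's inequality, $\|r(g)-r'(g)\|_2\le\omega/4$ for at least half of the states. Lemma D.2 shows that the vectors $r(g)$ are $\omega$-separated.

We thus have at least $|G|/2$ vectors $r'(g)$ that are $\omega/2$-separated and have norm at most $2\sqrt H$. They lie in a subspace of dimension at most $\sum_{\rho\in\mathcal S}n_\rho^2$. Comparing volumes gives

$$\log(|G|/2)\le|\mathcal S|\,\frac{10^6}{\epsilon^4}\,\log\Big(1+8\sqrt{8/\delta^3}\Big),$$

which proves (b).

*(c)* Partition $[0,1]$ into $\lceil2/\delta\rceil$ intervals of length at most $\delta/2$. By Lemma D.2, the vectors $r(g)$ lie in distinct product cells. Hence $|G|\le(1+2/\delta)^H$. □

### D.4 Proof of Proposition 4.2

Call $a\in C_n$ *near* if $\|\mu_ia/n\|\le1/10$ for $i=1,\ldots,R$. For near $a$, the all-zero input is valid for both $a$ and $0$. So $\|\mu_0a/n\|\le1/5$, and $\cos(2\pi\mu_0a/n)\ge0.3$.

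Put $F(a)=\prod_{i=1}^R\cos^{2M}(\pi\mu_ia/n)$. This is a nonnegative combination of characters with frequencies $\sum_ik_i\mu_i$, where $|k_i|\le M$. The term with all $k_i=0$ gives $\mathbb E_aF\ge(2M+1)^{-R}$. If $a$ is not near, then $F(a)\le\cos^{2M}(\pi/10)$. Therefore

$$\mathbb E_a\big[F(a)\cos(2\pi\mu_0a/n)\big]\ge0.3\,(2M+1)^{-R}-1.3\cos^{2M}(\pi/10).$$

The right side is positive for some $M$ depending only on $R$. By orthogonality of characters, $\mu_0$ is congruent to one of the frequencies of $F$. □
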